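\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{cond}[defi]{Condition}
\theoremstyle{plain}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\So}{\mathcal S^{\circ}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\DD}{\mathbb D}
\newcommand{\GG}{\mathbb G}
\newcommand{\LL}{\mathbb L}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\hA}{\widehat A_n}
\newcommand{\tA}{\widetilde A}
\newcommand{\hZ}{\widehat Z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

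\begin{document}

\title{Convergence of the Multivariate Madogram Estimator in Lipschitz Norm and Limit Theory for its Shape-Constrained Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marcon, Padoan, Naveau, Muliere and Segers proved a central limit theorem, in the supremum norm, for the madogram estimator of a multivariate Pickands dependence function. We show that it holds with one more derivative, in weighted Lipschitz norms on the whole simplex and for the optimal range of power weights. With known margins no assumption is needed. With ranks we use a standard second-order condition, whose interior part is shown to be necessary. The limit theorems are then carried over to the least-squares projection onto the shape constraints, through a supremum-norm inequality valid in every dimension. In the differentiable bivariate case we determine exactly when the projected process converges uniformly, which answers a question of Gudendorf and Segers in that case. Finally, we settle an open problem and a conjecture of Marcon et al.\ on Bernstein polynomial projections.
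\end{abstract}

\section{Introduction and background}

The dependence among several maxima, such as rainfall maxima at neighbouring stations, is commonly described by an extreme-value copula. Let $X=(X_1,\dots,X_d)$ have continuous margins $F_1,\dots,F_d$, and suppose that $U=(F_1(X_1),\dots,F_d(X_d))$ has distribution function
\begin{equation}\label{eq:C}
C(u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\},\qquad
\ell(z)=\int_{\cS}\max_j(z_jv_j)\,H(\mathrm dv).
\end{equation}
Here $\cS=\{w\in[0,1]^d:w_1+\dots+w_d=1\}$, and the spectral measure $H$ satisfies $\int v_j\,H(\mathrm dv)=1$ for all $j$. The Pickands dependence function $A$ is the restriction of $\ell$ to $\cS$. It lies in the class $\cA$ of continuous functions $B$ on $\cS$ such that
\begin{enumerate}
\item[(C1)] $B$ is convex;
\item[(C2)] $A_*\le B\le1$, where $A_*(w)=\max_jw_j$.
\end{enumerate}
For $d=2$, but not for $d\ge3$, every member of $\cA$ is a Pickands function.

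Marcon et al.\ (2017), building on Naveau et al.\ (2009), estimate $A$ through a multivariate madogram. Their main result, Theorem~2.4, gives strong consistency and weak convergence in the supremum norm. The limit theorems for the rank-based Pickands and CFG estimators are in the same norm (Genest and Segers, 2009; Gudendorf and Segers, 2012; Berghaus et al., 2017). Later work covers non-differentiable models in weaker topologies (B\"ucher et al., 2014), missing data (Boulin et al., 2022) and empirical tail dependence functions in high dimensions (B\"ucher et al., 2026). These results give no limit law for the gradient of the estimator, although it is the gradient of $\ell$ that yields the distribution function of $H$. For threshold exceedances, $H$ is estimated by the empirical angular measure; see Einmahl et al.\ (2001) for bivariate limit theory and Cl\'emen\c con et al.\ (2023) for concentration bounds.

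Less is known once shape constraints are imposed. Fils-Villetard et al.\ (2008) and Gudendorf and Segers (2012) obtain the limit of least-squares projections in $L^2$ only, and the latter authors state the supremum-norm limit as an open problem. Marcon et al.\ (2017, Proposition~3.4) project onto Bernstein polynomials of degree $k_n$. They assume that $k_n/n\to\infty$ and that $A$ satisfies a diagonal dominance condition. They ask what happens without that condition, and conjecture that smoothness allows a lower degree.

We prove three groups of results.
\begin{enumerate}
\item The madogram process converges together with its gradient, without any smoothing (Theorem~\ref{th:main}). With known margins, the hypotheses are those of Marcon et al. With ranks, the central limit theorem requires one more derivative of $A$, and Proposition~\ref{pr:sharp} shows that this cannot be avoided.
\item Least-squares projection onto $\cA$ multiplies the uniform error by at most $d$ (Proposition~\ref{pr:stable}). This leads to limit theorems for the projection in the supremum norm and, through the first group of results, for its gradient (Theorem~\ref{th:proj}).
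\item The Bernstein estimator is consistent if and only if the Hessian of $A$ is diagonally dominant, which fails for the logistic model in all dimensions $d\ge4$. Under the condition of Marcon et al., $k_n/n^{2/3}\to\infty$ suffices, and this is sharp. If convexity is imposed exactly, $k_n/n^{1/2}\to\infty$ suffices for every extreme-value copula (Theorem~\ref{th:sieve}).
\end{enumerate}

We identify $\cS$ with a subset of $\RR^{d-1}$ through $(w_1,\dots,w_{d-1})$. The interior $\So$, the norm $\|\cdot\|_2$, the derivatives $\partial_i$, $\partial_{ij}$ and the gradient $\nabla$ refer to these coordinates. The vertices are $e_1,\dots,e_d$. Partial derivatives of $C$ and $\ell$ are written $\dot C_i$, $\ddot C_{ij}$, $\dot\ell_i$, $\ddot\ell_{ij}$. We put $x^w=(x^{w_1},\dots,x^{w_d})$. Weak convergence, denoted by $\leadsto$, and outer probabilities are as in van der Vaart and Wellner (1996).

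Section~\ref{sec:mado} treats the madogram estimator and Section~\ref{sec:shape} its projections. Section~\ref{sec:log} works out the logistic model. The proofs are in the appendix.

\section{Madogram estimator}\label{sec:mado}

Let $(X_{m,1},\dots,X_{m,d})$, $m=1,\dots,n$, be independent copies of $X$, and let $U_{m,j}=F_j(X_{m,j})$. With the convention $u^{1/0}=0$, the madogram estimator is
\[
A_n=\frac{\nu_n+c}{1-\nu_n-c},\qquad
\nu_n(w)=\frac1n\sum_{m=1}^n\Bigl(\max_jU_{m,j}^{1/w_j}-\frac1d\sum_{j=1}^dU_{m,j}^{1/w_j}\Bigr),
\]
where $c(w)=d^{-1}\sum_jw_j/(1+w_j)$. The rank-based estimator $\hA$ uses instead $\widehat U_{m,j}$, the rank of $X_{m,j}$ among $X_{1,j},\dots,X_{n,j}$ divided by $n$.

\begin{defi}
Let $f$ be bounded on $\cS$ and locally Lipschitz on $\So$. Let $\dot f_i$ be the $i$-th partial derivative of the extension of $f$ to $(0,\infty)^d$ that is homogeneous of order one. For $0<\gamma\le1$, put
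\[
\|f\|_{(\gamma)}=\|f\|_\infty+\max_{1\le i\le d}\ \operatorname*{ess\,sup}_{w\in\So}\ w_i^{\gamma}\,|\dot f_i(w)|.
\]
The Banach space on which this norm is finite is denoted by $\LL_\gamma$.
\end{defi}

The norm becomes stronger as $\gamma$ decreases. It controls the spectral measure because, wherever $A$ is differentiable,
\begin{equation}\label{eq:cdf}
\dot A_i(w)=\dot\ell_i(w)=\int_{\cS}\one\{v_j/v_i\le w_i/w_j\text{ for all }j\ne i\}\;v_i\,H(\mathrm dv).
\end{equation}
This is the distribution function of $(v_j/v_i)_{j\ne i}$ under the probability measure $v_iH(\mathrm dv)$, and these $d$ distribution functions determine $H$.

\begin{cond}\label{c:one}
For each $i$, $\dot C_i$ exists and is continuous on $\{u\in[0,1]^d:0<u_i<1\}$.
\end{cond}

\begin{cond}\label{c:two}
For each $i$, $\dot\ell_i$ exists and is continuous on $\{z\in[0,\infty)^d:z_i>0\}$. For $i\ne j$, $\ddot\ell_{ij}$ exists and is continuous on $\{z\in[0,\infty)^d:z_i,z_j>0\}$, and $(z_i+z_j)\ddot\ell_{ij}(z)$ is bounded there.
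\end{cond}

Condition~\ref{c:one} is the one used by Marcon et al.\ (2017). Condition~\ref{c:two} implies it, and is part of Assumption~2 of Gudendorf and Segers (2012), who use it for uniform convergence of the Pickands and CFG estimators.

Let $\DD$ be a $C$-Brownian bridge with margins $\DD_j$. The limits found by Marcon et al.\ are
\begin{align*}
Z(w)&=\{1+A(w)\}^2\int_0^1\Bigl\{\frac1d\sum_j\DD_j(x^{w_j})-\DD(x^w)\Bigr\}\dd x,\\
\hZ(w)&=\{1+A(w)\}^2\int_0^1\Bigl\{\sum_j\dot C_j(x^w)\,\DD_j(x^{w_j})-\DD(x^w)\Bigr\}\dd x.
\end{align*}
Under Condition~\ref{c:one}, $\hZ$ is continuous on $\cS$. Without it, $\hZ(w)$ is still defined wherever $A$ is differentiable, hence almost everywhere.

\begin{theo}\label{th:main}
Let $C$ be an extreme-value copula and let $1/2<\gamma\le1$.
\begin{itemize}
\item[a)] $\|A_n-A\|_{(\gamma)}\to0$ almost surely, and $\sqrt n(A_n-A)\leadsto Z$ in $\LL_\gamma$.
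\item[b)] Under Condition~\ref{c:one}, $\|\hA-A\|_{(\gamma)}\to0$ almost surely. Under Condition~\ref{c:two}, $\sqrt n(\hA-A)\leadsto\hZ$ in $\LL_\gamma$, and the paths of $\hZ$ are continuously differentiable on $\So$.
\end{itemize}
\end{theo}

Thus differentiating the madogram estimator gives a root-$n$ consistent, asymptotically Gaussian estimator of the distribution functions \eqref{eq:cdf}, in any dimension and with no tuning parameter. The gradient of the estimator has jumps, so no H\"older norm of the gradient can be added. The next result shows that the smoothness assumption and the range of $\gamma$ are also needed. Below, $\cS_0$ denotes a compact convex subset of $\So$ with non-empty interior, and $\Lip(\cS_0)$ carries the norm $\|f\|_\infty+\|\nabla f\|_\infty$.

\begin{prop}\label{pr:sharp}\leavevmode
\begin{itemize}
\item[a)] If $A$ is twice continuously differentiable on $\So$, then, for every $\cS_0$, the process $\sqrt n(\hA-A)$ converges weakly in $\Lip(\cS_0)$ to a process with continuously differentiable paths.
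\item[b)] The converse of a) holds whenever no two components of $U$ are almost surely equal.
\item[c)] For the bivariate independence copula, $\|Z\|_{(1/2)}=\|\hZ\|_{(1/2)}=\infty$ almost surely. Hence both central limit theorems fail for $\gamma=1/2$.
\end{itemize}
\end{prop}

We do not claim that the boundary requirements in Condition~\ref{c:two} are necessary.

\section{Estimation under shape constraints}\label{sec:shape}

\subsection{Shape-preserving estimator}

For a closed convex set $\cK\subset L^2(\cS)$, let $\Pi_{\cK}$ be the least-squares projection onto it. The set $\cA$ is closed, since a bounded convex function on $\So$ extends continuously to $\cS$ (Rockafellar, 1970, Theorem~10.3). The following deterministic inequality is in the spirit of Marshall's lemma and of its version for convex densities (D\"umbgen et al., 2007). Those results concern integrated estimators in one variable.

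\begin{prop}\label{pr:stable}
For every bounded measurable $f$ and every $B\in\cA$,
\[
-\|f-B\|_\infty\ \le\ \Pi_{\cA}f-B\ \le\ d\,\|f-B\|_\infty\qquad\text{on }\cS.
\]
\end{prop}

Let $\tA_n=\Pi_{\cA}\hA$. This is the estimator that the Bernstein projections of Marcon et al.\ are designed to approximate. The next condition holds in particular if $A$ is strictly convex.

\begin{cond}\label{c:strict}
Every non-degenerate segment on which $A$ is affine lies in $\{A=A_*\}$.
\end{cond}

\begin{theo}\label{th:proj}\leavevmode
\begin{itemize}
\item[a)] For every extreme-value copula, $\|\tA_n-A\|_\infty$ is $O_p(n^{-1/2})$ and tends to zero almost surely.
\item[b)] Under Conditions~\ref{c:one} and~\ref{c:strict}, $\|\tA_n-\hA\|_\infty=o_p(n^{-1/2})$. Hence $\sqrt n(\tA_n-A)\leadsto\hZ$ in $\ell^\infty(\cS)$.
\item[c)] Let $d=2$ and assume Condition~\ref{c:one}. Then $\sqrt n(\tA_n-A)$ converges weakly in $\ell^\infty(\cS)$ if and only if Condition~\ref{c:strict} holds or $A\equiv1$.
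\item[d)] If $A$ has a continuous, positive definite Hessian on $\So$, then, for every $\cS_0$,
\[
\sup_{\cS_0}|\tA_n-\hA|=o_p(n^{-1}),\qquad
\operatorname*{ess\,sup}_{\cS_0}|\nabla\tA_n-\nabla\hA|=o_p(n^{-1/2}).
\]
Hence $\sqrt n(\tA_n-A)\leadsto\hZ$ in $\Lip(\cS_0)$.
\end{itemize}
\end{theo}

Part d) is a statement of the type introduced by Kiefer and Wolfowitz (1976). Parts b) and c) answer the question of Gudendorf and Segers (2012, Section~4) for $d=2$, differentiable $A$ and the madogram as pilot estimator. For $d\ge3$ those authors project onto the smaller class of genuine Pickands functions, which our results do not cover.

\subsection{Bernstein polynomials on the simplex}

Write a polynomial of degree at most $k$ as $\sum_\alpha\beta_\alpha b_\alpha(w;k)$. Here $\alpha$ runs over the vectors of $d-1$ non-negative integers with sum $|\alpha|\le k$, and $b_\alpha(w;k)=k!\prod_{j=1}^dw_j^{\alpha_j}/\alpha_j!$ with $\alpha_d=k-|\alpha|$. Let $\Delta_i$ be the forward difference in $\alpha_i$. The sieve $\cA_k$ of Marcon et al.\ consists of the polynomials with coefficients in $[0,1]$ such that
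\begin{itemize}
\item[R1)] $\Delta_i^2\beta_\alpha\ge\sum_{j\ne i}|\Delta_i\Delta_j\beta_\alpha|$ for $|\alpha|\le k-2$, with $i,j\in\{1,\dots,d-1\}$;
\item[R2)] $\beta_\alpha=1$ at the $d$ corners of the lattice;
\item[R3)] $\beta_\alpha\ge1-1/k$ at the neighbours of the corners.
\end{itemize}
By their Proposition~3.3, $\cA_k\subset\cA_{k+1}\subset\cA$. Their assumption on $A$ is that
\begin{equation}\label{eq:lattice}
\text{the coefficients }\beta_\alpha=A(\alpha/k)\text{ satisfy R1) for every }k.
\end{equation}
It is automatic for $d=2$. It ensures that $B_kA=\sum_\alpha A(\alpha/k)b_\alpha(\cdot\,;k)$ lies in $\cA_k$. Its continuous counterpart is diagonal dominance of the Hessian, in the sense of distributions on $\So$:
\begin{equation}\label{eq:dd}
\partial_{ii}A+\sum_{j\ne i}\sigma_j\,\partial_{ij}A\ge0\qquad\text{for all }i\le d-1\text{ and all signs }\sigma_j=\pm1.
\end{equation}
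We also consider the larger sieve $\cP_k$ of all polynomials of degree at most $k$ in $\cA$. Let $\cA_\infty$ and $\cP_\infty$ be the $L^2$-closures of $\bigcup_k\cA_k$ and $\bigcup_k\cP_k$.

\begin{prop}\label{pr:approx}
Let $A$ be a Pickands dependence function.
\begin{itemize}
\item[a)] $\cP_\infty=\cA$, and $\dist_2(A,\cP_k)=O(k^{-1})$.
\item[b)] $A\in\cA_\infty$ if and only if \eqref{eq:dd} holds, and then $\dist_2(A,\cA_k)=O(k^{-1/3})$.
\item[c)] $\|B_kA-A\|_2\le K_dk^{-3/4}$, with $K_d$ depending only on $d$. Under Condition~\ref{c:two}, $\|B_kA-A\|_\infty=O(k^{-1})$.
\item[d)] If $d=2$ and $A$ has a kink in $\So$, then $\liminf_kk^{3/4}\dist_2(A,\cA_k)>0$.
\end{itemize}
\end{prop}

\begin{theo}\label{th:sieve}
Let $C$ be any extreme-value copula and let $k_n\to\infty$. Let $\cK_k$ stand for $\cA_k$ or for $\cP_k$, and put $\tA_{n,k}=\Pi_{\cK_k}\hA$.
\begin{itemize}
\item[a)] $\tA_{n,k_n}\to\Pi_{\cK_\infty}A$ in $L^2$ almost surely. So the estimator based on $\cP_k$ is always consistent, and the one based on $\cA_k$ is consistent if and only if \eqref{eq:dd} holds.
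\item[b)] Let $A\in\cK_\infty$, and let $\cT$ be the $L^2$-closure of $\{t(B-A):t\ge0,\ B\in\cK_\infty\}$. Then
\begin{equation}\label{eq:sieve}
\sqrt n(\tA_{n,k_n}-A)\leadsto\Pi_{\cT}\hZ\quad\text{in }L^2(\cS)
\end{equation}
if and only if $\sqrt n\,\dist_2(A,\cK_{k_n})\to0$.
\end{itemize}
\end{theo}

By Proposition~\ref{pr:approx}, \eqref{eq:sieve} holds in each of the following cases.
\begin{center}
\begin{tabular}{lll}
\hline
Sieve & Assumption on $A$ & Degree\\
\hline
$\cP_k$ & none & $k_n/n^{1/2}\to\infty$\\
$\cA_k$ & \eqref{eq:lattice} and Condition~\ref{c:two} & $k_n/n^{1/2}\to\infty$\\
$\cA_k$ & \eqref{eq:lattice} & $k_n/n^{2/3}\to\infty$\\
$\cA_k$ & \eqref{eq:dd} & $k_n/n^{3/2}\to\infty$\\
\hline
\end{tabular}
\end{center}
The second row proves the conjecture of Marcon et al. The degree in the third row is also necessary for every bivariate $A$ with a kink. We make no optimality claim for the other rows.

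Proposition~3.4 of Marcon et al.\ is stated with the tangent cone of $\cA$, and its proof treats $\bigcup_k\cA_k$ as dense in $\cA$. By Section~\ref{sec:log}, this density holds only for $d=2$. In general the relevant cone is that of $\cA_\infty$.

\section{The logistic model}\label{sec:log}

Let $\ell(z)=(\sum_jz_j^p)^{1/p}$ with $1<p<\infty$. Its Hessian is $(p-1)\ell^{1-p}M$, where
\[
M_{ij}=z_i^{p-2}\one\{i=j\}-(z_iz_j)^{p-1}/\ell^p.
\]
For $i\ne j$ we get $|\ddot\ell_{ij}|\le(p-1)/\ell$, and Condition~\ref{c:two} holds. Moreover, $A$ is strictly convex, with positive definite Hessian on $\So$. So Theorem~\ref{th:main} and parts a), b) and d) of Theorem~\ref{th:proj} apply in every dimension.

The sieve $\cA_k$ behaves differently. For $d\ge3$, the quantity $\partial_{11}A-\partial_{12}A$ has the sign of $(e_1-e_d)^\top M(e_1-e_2)$. If $p>2$, this tends to $-(w_2w_d)^{p-1}/\ell^p<0$ as $w_1\to0$. For $d\ge4$, the quantity $\partial_{11}A-\partial_{12}A-\partial_{13}A$ has the sign of
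\[
(e_1-e_d)^\top M(e_1-e_2-e_3+e_d).
\]
When $w_1=w_2$ and $w_3=w_d$, this equals $w_1^{p-2}-w_d^{p-2}$, which takes negative values if $p\ne2$. If $p=2$, it tends to $-1$ as $w\to e_1$.

Hence \eqref{eq:dd} fails for $d=3$ and $p>2$, and for $d\ge4$ and all $p>1$. In these cases the projection onto $\cA_{k_n}$ is inconsistent, whatever the degrees. They include the trivariate model with $1/p=0.3$ simulated by Marcon et al. The projections onto $\cP_{k_n}$ and $\cA$ do not have this defect.

\appendix
\section{Proofs}

We write $s=n^{-1/2}$, and $K$ for constants that may change from line to line. Let $P$ be the law of $U$, let $P_n$ be the empirical measure of the $U_m$, and let $\GG_n=\sqrt n(P_n-P)$, with Gaussian limit $\GG$. Put $E_j=-\log U_j$. Let $C_n$ and $\widehat C_n$ be the empirical distribution functions of the $U_m$ and the $\widehat U_m$. Let $\DD_n=\sqrt n(C_n-C)$ have margins $\DD_{n,j}$, so that $\widehat U_{m,j}=U_{m,j}+s\DD_{n,j}(U_{m,j})$. Define
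\[
M_n(z)=P_n\max_jU_j^{1/z_j},\qquad
\rho_{n,j}(t)=P_nU_j^{1/t}-\frac t{1+t},\qquad
N_n(z)=M_n(z)-\frac1d\sum_j\rho_{n,j}(z_j),
\]
and $N=\ell/(1+\ell)$, the expectation of $M_n$. Hats denote the rank versions. On $\cS$ we have $N_n=\nu_n+c\le1-1/d+1/(d+1)$ and
\begin{equation}\label{eq:basic}
A_n-A=(1+A_n)(1+A)(N_n-N),\qquad M_n(w)=1-\int_0^1C_n(x^w)\dd x.
\end{equation}
The same holds with hats, and $|\widehat\rho_{n,j}|\le1/n$.

The first lemma collects facts that are essentially known; see Segers (2012) and B\"ucher et al.\ (2014). With $c_j(w)=1+A(w)-w_j$, put
\[
\varphi_w(u)=\{1+A(w)\}^2\Bigl\{\max_ju_j^{1/w_j}-\sum_j\frac{\dot\ell_j(w)}{c_j(w)}\,u_j^{c_j(w)/w_j}\Bigr\}.
\]

\begin{lem}\label{le:known}
For every extreme-value copula, the following hold.
\begin{itemize}
\item[a)] $\|\hA-A\|_\infty$ is $O_p(s)$ and tends to zero almost surely.
\item[b)] If $A$ is differentiable at $w\in\So$, then $\sqrt n(\hA-A)(w)=\GG_n\varphi_w+o_p(1)$. Moreover, $\sqrt n(\hA-A)\leadsto\hZ$ in $L^2(\cS)$.
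\item[c)] If $A$ is differentiable on $\So$, then Condition~\ref{c:one} holds. Under that condition, $E_j/E_i$ has no atoms for $i\ne j$.
\end{itemize}
\end{lem}

\begin{proof}
Let $v_n(u)$ be the vector of marginal empirical quantiles of the $U_m$. Uniformly in $u$, we have $\widehat C_n(u)=C_n(v_n(u))+O(1/n)$ and $\sqrt n\{v_{n,j}(u_j)-u_j\}=-\DD_{n,j}(u_j)+o_p(1)$. As $C$ is Lipschitz, a) follows from \eqref{eq:basic}. Asymptotic equicontinuity of $\DD_n$ gives
\begin{equation}\label{eq:stute}
\sqrt n(\widehat C_n-C)(u)=\DD_n(u)-\sum_j\dot C_j(u)\DD_{n,j}(u_j)+o_p(1)
\end{equation}
at each point of differentiability of $C$, with a remainder that is uniformly $O_p(1)$. Take $u=x^w$, note that $\dot C_j(x^w)=\dot\ell_j(w)x^{A(w)-w_j}$, and integrate over $x$ by bounded convergence. This gives the expansion in b). Bounded convergence in $w$ and the central limit theorem in Hilbert space give the $L^2$ statement.

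For c), suppose that $H\{v_j=tv_i>0\}>0$ for some $t>0$ and $i\ne j$. Then $\ell$ has a kink at points with $z_i=tz_j$ and all other coordinates small and positive. So differentiability excludes such mass. Then $\dot\ell_i(z)=\int v_i\one\{z_iv_i>z_jv_j\ \forall j\ne i\}H(\mathrm dv)$ is continuous on $\{z_i>0\}$, and Condition~\ref{c:one} follows from $\dot C_i(u)=C(u)\dot\ell_i(-\log u)/u_i$. Finally, $\dot C_i$ is the conditional distribution function of the other components given $U_i$. Its continuity excludes atoms of $E_j/E_i$.
\end{proof}

The gradient of $\widehat M_n$ involves the empirical copula measure of the wedges
\[
W(y,r)=\{u:u_i>y,\ u_j<u_i^{r_j}\text{ for all }j\ne i\},\qquad 0<y<1,\quad r\in(0,\infty)^d,\quad r_i=1,
\]
where $i$ is fixed. Let $Q_n(y,r)$ and $\widehat Q_n(y,r)$ be the proportions of the $U_m$ and of the $\widehat U_m$ in $W(y,r)$.

Put $\kappa=1-\gamma\in[0,1/2)$ and choose $\lambda\in(\kappa,1/2)$. Let $\delta_n=n^{-a}$ with $1/(2-2\kappa)<a<1/(2-2\lambda)$. Then
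\begin{equation}\label{eq:rates}
\delta_n^{1-\kappa}=o(s),\qquad s\,\delta_n^{\lambda-1}\to0,\qquad s\log n=o(\delta_n^\kappa).
\end{equation}
Let $\pi(u)=u(1-u)$ and $q=\pi^\lambda$. For $j\ne i$, put $\chi_j(v)=\ddot C_{ij}(v)\,v_j\log v_j/(v_i\log v_i)$. Under Condition~\ref{c:two}, with $z=-\log v$,
\[
0\le\ddot C_{ij}(v)=\frac{C(v)}{v_iv_j}(\dot\ell_i\dot\ell_j-\ddot\ell_{ij})(z)\le\frac K{\max(v_i,v_j)}\Bigl(1+\frac1{z_i+z_j}\Bigr).
\]
Since $1+1/z_i\le2/(1-v_i)$ and $(1+z_j)e^{-(z_j-z_i)_+}\le1+z_i$, it follows that
\begin{equation}\label{eq:bounds}
\ddot C_{ij}(v)\le\frac K{\max\{\pi(v_i),\pi(v_j)\}},\qquad
\ddot C_{ij}(v)\,q(v_j)\le K\pi(v_i)^{\lambda-1},\qquad
\chi_j(v)\le\frac K{\pi(v_i)}.
\end{equation}
Fix $v_i\in(0,1)$, and let $g_j$ be continuous with $g_j(0)=g_j(1)=0$. Then $\chi_j(v)$ and $\ddot C_{ij}(v)g_j(v_j)$ extend continuously to all values in $[0,1]^{d-1}$ of the other coordinates. For $g=(g_1,\dots,g_d)$ define
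\[
\Lambda g(y,r)=g_i(y)\dot C_i(y^r)+\sum_{j\ne i}\int_y^1\bigl\{\chi_j(u^r)g_i(u)-\ddot C_{ij}(u^r)g_j(u^{r_j})\bigr\}\dd u.
\]
By \eqref{eq:bounds},
\begin{equation}\label{eq:Lambda}
|\Lambda g(y,r)|\le K(1-y)^\lambda\max_j\|g_j/q\|_\infty.
\end{equation}

\begin{lem}\label{le:wedge}
Assume Condition~\ref{c:two} and put $\tau=1-y+\delta_n$. Then
\[
\sup_{y,r}\ \tau^{-\kappa}\bigl|\sqrt n(\widehat Q_n-Q_n)(y,r)-\Lambda(\DD_{n,1},\dots,\DD_{n,d})(y,r)\bigr|=o_p(1).
\]
\end{lem}

\begin{proof}
We enclose the random wedge between deterministic sets, a device used for the angular measure by Einmahl et al.\ (2001) and Cl\'emen\c con et al.\ (2023).

\emph{Step 1: enclosing sets.} By the Chibisov--O'Reilly theorem (Shorack and Wellner, 1986), $\DD_{n,j}/q\leadsto\DD_j/q$ in $\ell^\infty(0,1)$, and the limit is continuous and vanishes at $0$ and $1$. Fix $\eps>0$. There is thus a finite set of vectors $g\in C_c^\infty(0,1)^d$ such that, for large $n$ and with probability at least $1-\eps$, one of them satisfies
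\begin{equation}\label{eq:net}
|\DD_{n,j}-g_j|\le\eps q\qquad\text{for all }j.
\end{equation}
Fix such a $g$. In Steps 1 to 3, constants may depend on $g$ and $\eps$.

Let $I_n=[\delta_n,1-\delta_n]$. Let $q_n$ equal $q$ on $I_n$ and $q(\delta_n)$ elsewhere on $\RR$. For either choice of sign, put
\[
h_i=g_i\pm\eps q_n,\qquad h_j=g_j\mp\eps q_n\quad(j\ne i),\qquad T_j(u)=u+sh_j(u).
\]
Let $g^\pm$ be defined like $h$, with $q$ in place of $q_n$. By \eqref{eq:rates}, the Lipschitz constant of $sh_j$ tends to zero. So $T_j$ is an increasing bijection of $\RR$, and
\begin{equation}\label{eq:inverse}
T_j^{-1}(x)-x=-sh_j(x')\{1+o(1)\},
\end{equation}
uniformly in $x$ and in $x'$ between $x$ and $T_j^{-1}(x)$. Also, $sh_i=o(\pi)$ uniformly on $I_n$. Define
\[
W^\pm=\{u:u_i\in I_n,\ T_i(u_i)>y,\ T_j(u_j)<T_i(u_i)^{r_j}\text{ for all }j\ne i\}
\]
and $W^0=W(y,r)\cap\{u_i\in I_n\}$. On the event \eqref{eq:net},
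\begin{equation}\label{eq:sandwich}
P_nW^--P_nW^0-R_n\ \le\ \widehat Q_n-Q_n\ \le\ P_nW^+-P_nW^0+R_n,
\end{equation}
where $R_n=P_n\{U_i\notin I_n\}=O_p(\delta_n)=o_p(s\delta_n^\kappa)$.

\emph{Step 2: expectations.} For $u\in I_n$, let $p(u,r)$ have $i$-th coordinate $u$ and other coordinates $T_j^{-1}(T_i(u)^{r_j})$, truncated to $[0,1]$. Put $J_n(u,r)=\dot C_i(p(u,r))-\dot C_i(u^r)$. Conditioning on $U_i$ gives
\begin{equation}\label{eq:drift}
PW^\pm-PW^0=\int_{I_n}\one\{T_i(u)>y\}J_n(u,r)\dd u
+\int_{I_n}\bigl(\one\{T_i(u)>y\}-\one\{u>y\}\bigr)\dot C_i(u^r)\dd u.
\end{equation}
We move from $u^r$ to $p(u,r)$ in two stages, each parametrised by $\theta\in[0,1]$. The $i$-th coordinate stays equal to $u$, and $v$ denotes the moving point.

In the first stage $v_j=\{u+\theta sh_i(u)\}^{r_j}$. Because $sh_i=o(\pi)$, the $\theta$-derivative of $\dot C_i(v)$ is $s\{1+o(1)\}h_i(u)\sum_{j\ne i}\chi_j(v)$. In the second stage $v_j$ moves linearly from $T_i(u)^{r_j}$ towards its image under $T_j^{-1}$, and stops if it reaches $0$ or $1$. By \eqref{eq:inverse}, the derivative is $-s\sum_j\{1+o(1)\}\ddot C_{ij}(v)h_j(v_j)$, summed over the coordinates that have not stopped.

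Since $q_n(v_j)\le q(v_j)+q(u)$, the bounds \eqref{eq:bounds} give
\[
|J_n(u,r)|\le Ks\,\pi(u)^{\lambda-1}.
\]
For fixed $u$, we have $v-u^r\to0$ uniformly in $r$ and $\theta$, because $\sup_{0\le x\le1}|x^t-x|\to0$ as $t\to1$. By the continuity noted after \eqref{eq:bounds}, $J_n(u,r)/s$ converges, uniformly in $r$, to the sum of the integrands in $\Lambda g^\pm$. Dominated convergence therefore applies to the first integral in \eqref{eq:drift}.

The second integral extends over the interval between $T_i^{-1}(y)$ and $y$. It is bounded by $Ksq_n(y)$. Divided by $s$, it converges to $g_i^\pm(y)\dot C_i(y^r)$, uniformly in $r$ and locally uniformly in $y$. By the bound, the convergence is uniform in $y$ as well. Thus $(PW^\pm-PW^0)/s\to\Lambda g^\pm$ uniformly.

Moving one coordinate at a time shows in the same way that, given $U_i=u$, the symmetric difference of the lower orthants with corners $u^r$ and $p(u,r)$ has probability at most $Ks\pi(u)^{\lambda-1}$. For $u\in I_n$ and large $n$, the inequality $\max\{u,T_i(u)\}>y$ implies $1-u\le2(1-y)$. Hence
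\begin{equation}\label{eq:symdiff}
P(W^\pm\triangle W^0)\le Ks\tau^\lambda.
\end{equation}
As $\kappa<\lambda$, uniform convergence together with \eqref{eq:Lambda} and \eqref{eq:symdiff} yields
\[
\sup_{y,r}\tau^{-\kappa}\bigl|\sqrt n(PW^\pm-PW^0)-\Lambda g^\pm\bigr|\to0.
\]

\emph{Step 3: fluctuations.} Each inequality defining $W^\pm$ or $W^0$ generates a nested family of sets as $y$ or $r_j$ varies. So the sets $W^\pm\setminus W^0$ and $W^0\setminus W^\pm$ form a class whose Vapnik--Chervonenkis dimension is bounded in terms of $d$ alone. For such a class, the relative deviation inequality (Boucheron et al., 2005, Theorem~5.1) implies that, with probability at least $1-1/n$, every member $V$ satisfies
\[
|\GG_nV|\le K\{(PV\log n)^{1/2}+s\log n\}.
\]
By \eqref{eq:rates} and \eqref{eq:symdiff}, the right-hand side is $o(\tau^\kappa)$ uniformly.

Insert Steps 2 and 3 into \eqref{eq:sandwich}, for each of the finitely many $g$. On the event \eqref{eq:net}, the bound \eqref{eq:Lambda} shows that $\Lambda g^\pm$ differs from $\Lambda(\DD_{n,1},\dots,\DD_{n,d})$ by at most $K\eps\tau^\lambda$, with $K$ independent of $g$ and $\eps$. Let $\eps\to0$.
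\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $D_i=z_i\,\partial/\partial z_i$. The function $f=A_n-A$ is the restriction to $\cS$ of $F=N_n/(1-N_n)-\ell$. Almost everywhere on $\So$,
\begin{equation}\label{eq:chain}
\begin{split}
w_i^\gamma\dot f_i&=w_i^{-\kappa}D_iF+w_i^\gamma\Bigl(f-\sum_jD_jF\Bigr),\\
D_iF&=(1+A_n)^2D_i(N_n-N)+w_i\dot\ell_i\,\frac{2+A_n+A}{(1+A)^2}\,f,
\end{split}
\end{equation}
and likewise with hats. The map $f\mapsto(f,w_1^\gamma\dot f_1,\dots,w_d^\gamma\dot f_d)$ identifies $\LL_\gamma$ with a closed subspace of $\ell^\infty(\cS)\times L^\infty(\cS)^d$. By \eqref{eq:basic}, \eqref{eq:chain} and Slutsky's lemma, it suffices to prove uniform consistency and joint weak convergence for $N_n-N$ and the functions $w_i^{-\kappa}D_i(N_n-N)$. The limits are then $Z$ and $\hZ$, by \eqref{eq:basic}.

Let $\psi(x)=xe^{-x}$ and
\[
f_{i,w}=w_i^{-\kappa}\psi(E_i/w_i)\,\one\{E_j/w_j>E_i/w_i\text{ for all }j\ne i\}.
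\]
For almost all $w$, we have $w_i^{-\kappa}D_iM_n=P_nf_{i,w}$ and $w_i^{-\kappa}D_iN=Pf_{i,w}$. The first formula has an obvious rank version. We use these versions of the derivatives.

a) With $\psi_\kappa(x)=x^{1+\kappa}e^{-x}$,
\[
f_{i,w}=-\int_0^\infty\psi_\kappa'(x)\,E_i^{-\kappa}\,\one\{U\in W(e^{-xw_i},w/w_i)\}\dd x.
\]
The functions $E_i^{-\kappa}\one_{W(y,r)}$ form a VC-subgraph class. Its envelope $E_i^{-\kappa}$ is square integrable because $\kappa<1/2$, so the class is Donsker. As $\psi_\kappa'$ is integrable, $\{f_{i,w}\}$ lies in a multiple of its closed symmetric convex hull, and is Donsker too (van der Vaart and Wellner, 1996, Sections 2.6 and 2.10). The same argument, with the constraints on $E_j$ omitted, covers $w_i^{-\kappa}D_i\rho_{n,i}$. Finally, $N_n-N$ is a bounded linear function of $C_n-C$. Finite unions of Donsker classes are Donsker, and hence Glivenko--Cantelli almost surely. This proves a).

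b) The function $t\widehat\rho_{n,i}'(t)$ is the error of the Riemann sum with nodes $m/n$ for $\int_0^1\psi(-t^{-1}\log u)\dd u$. The integrand has total variation at most one, so the error is at most $1/n$. Also, $\psi(0)=0$, $\psi(x)\le e^{-x/2}$ and $-\log u\ge1-u$, so both the sum and the integral are at most $2t$. Therefore
\begin{equation}\label{eq:small}
w_i^{-\kappa}|D_i\widehat\rho_{n,i}|\le Kn^{\kappa-1}=o(s),\qquad
0\le D_i\widehat M_n\le2w_i,\qquad 0\le D_iN\le w_i.
\end{equation}

Assume Condition~\ref{c:one} and fix $\delta>0$. Almost surely for large $n$, passing to ranks changes each $\log E_j$ by at most $\delta$, for all observations in $[\delta,1-\delta]^d$. As $t\mapsto\psi(e^t)$ is Lipschitz,
\[
|D_i\widehat M_n-D_iM_n|\le K\delta+P_n\{U\notin[\delta,1-\delta]^d\}+\sum_{j\ne i}\sup_tP_n\{|\log(E_j/E_i)-t|\le2\delta\}.
\]
Let $n\to\infty$ and then $\delta\to0$. By Lemma~\ref{le:known}c) and part a), $D_i(\widehat M_n-N)\to0$ uniformly, almost surely. By \eqref{eq:small}, $w_i^{-\kappa}|D_i(\widehat M_n-N)|\le K|D_i(\widehat M_n-N)|^{1-\kappa}$. Consistency follows.

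Now assume Condition~\ref{c:two}. We have
\begin{equation}\label{eq:layer}
D_i(\widehat M_n-M_n)(w)=-\int_0^\infty\psi'(x)\,(\widehat Q_n-Q_n)(e^{-xw_i},w/w_i)\dd x.
\end{equation}
Put $\Psi_ig(w)=-w_i^{-\kappa}\int_0^\infty\psi'(x)\Lambda g(e^{-xw_i},w/w_i)\dd x$. By \eqref{eq:Lambda}, $|\Psi_ig(w)|\le Kw_i^{\lambda-\kappa}\max_j\|g_j/q\|_\infty$. We claim that, uniformly on $\So$,
\begin{equation}\label{eq:lin}
\sqrt n\,w_i^{-\kappa}D_i(\widehat M_n-N)(w)=\GG_nf_{i,w}+\Psi_i(\DD_{n,1},\dots,\DD_{n,d})(w)+o_p(1).
\end{equation}
For $w_i\ge\delta_n$, this follows from \eqref{eq:layer} and Lemma~\ref{le:wedge}, since $\tau\le(1+x)w_i$. For $w_i<\delta_n$, every term is negligible. The left-hand side is $O(\sqrt n\delta_n^{1-\kappa})$ by \eqref{eq:small}. The term with $\Psi_i$ is $O_p(\delta_n^{\lambda-\kappa})$. The term $\GG_nf_{i,w}$ is uniformly $o_p(1)$ by asymptotic equicontinuity, because $Pf_{i,w}^2\le Kw_i^{1-2\kappa}$.

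Under Condition~\ref{c:one}, the expansion \eqref{eq:stute} is uniform in $u$ (Segers, 2012, Proposition~3.1). So, up to $o_p(1)$, all the processes concerned are bounded linear images of $\GG_n$ indexed by a single Donsker class. That class consists of the $f_{i,w}$, the indicators of lower orthants and the functions $(\one\{U_j\le u\}-u)/q(u)$. Joint weak convergence follows.

The limit of \eqref{eq:lin} is
\[
Y_i(w)=\GG f_{i,w}+\Psi_i(\DD_1,\dots,\DD_d)(w).
\]
The first term is continuous on $\So$, since $w\mapsto f_{i,w}$ is continuous in $L^2(P)$ by Lemma~\ref{le:known}c). The second is continuous by dominated convergence. By \eqref{eq:chain}, $\hZ$ is continuously differentiable on $\So$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
a) Condition~\ref{c:one} holds by Lemma~\ref{le:known}c). We follow the preceding proof with $\kappa=0$ and $w\in\cS_0$. The part $x>\log(1/\delta_n)$ of \eqref{eq:layer} is $O(\delta_n\log n)=o(s)$. Hence Lemma~\ref{le:wedge} is needed only for $r$ in a compact subset of $(0,\infty)^d$ and for $y$ with $\min_jy^{r_j}\ge\delta_n$.

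For such $(y,r)$, every $u$ that contributes to Step 2 satisfies $\pi(u^{r_j})\ge\delta_n/K$ for all $j$. By \eqref{eq:rates}, the moving point then satisfies $\log v_j=\{1+o(1)\}r_j\log u$. So $-\log v$ stays in the cone generated by a fixed compact subset of $\So$. On that cone $\ddot\ell_{ij}$ is continuous, and $(z_i+z_j)\ddot\ell_{ij}$ is bounded by homogeneity. Nothing else from Condition~\ref{c:two} was used. Thus \eqref{eq:lin} holds uniformly on $\cS_0$, with a continuous limit.

b) We first show that $1,U_1^{p_1},\dots,U_d^{p_d}$ are linearly independent for all $p_1,\dots,p_d>0$. Suppose that $\sum_jb_jU_j^{p_j}=b_0$ almost surely. Let $\mathcal V$ be the support in $(0,\infty)^d$ of $V=(1/(p_jE_j))_j$. The maximum of $l$ independent copies of $V$ has the law of $lV$. So $y,y'\in\mathcal V$ implies $y/l\in\mathcal V$ and $(y\vee y')/2\in\mathcal V$.

In particular, $\sum_jb_je^{-l/y_j}=b_0$ for all $y\in\mathcal V$ and all integers $l\ge1$. Hence $b_0=0$, and the $b_j$ sum to zero over each set $\{j:y_j\le t\}$. As $y$ ranges over $\mathcal V$ and $t$ over the positive rationals, these sets include $\{1,\dots,d\}$ and are closed under intersection: choose $l,l'$ with $t/l=t'/l'$ and consider $\{(y/l)\vee(y'/l')\}/2$. They also separate any two indices $j,k$, since otherwise $V_j=V_k$, and hence $U_j=U_k$, almost surely. By Dynkin's lemma, all $b_j$ vanish.

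Now assume the convergence in a). Let $\mathcal D$ be the set of points of $\So$ where $A$ is differentiable. By Lemma~\ref{le:known}b), the limit is centred Gaussian, with covariance $\Cov(\varphi_w,\varphi_{w'})$ on $\mathcal D$. For jointly Gaussian variables, almost sure convergence implies convergence in mean square. So the limit is continuously differentiable in mean square. By isometry, $w\mapsto\varphi_w-P\varphi_w$ extends from $\mathcal D$ to a $C^1$ map from $\So$ into $L^2(P)$.

Fix $w^0\in\So$ and put $p_k=c_k(w^0)/w_k^0$. For $w\in\mathcal D$ and $k=1,\dots,d$,
\begin{equation}\label{eq:system}
\sum_j\dot\ell_j(w)\,\frac{\Cov(U_j^{c_j(w)/w_j},U_k^{p_k})}{c_j(w)}
=\Cov\bigl(\max_jU_j^{1/w_j},U_k^{p_k}\bigr)-\frac{\Cov(\varphi_w,U_k^{p_k})}{\{1+A(w)\}^2}.
\end{equation}
The matrix of this linear system is a smooth function of $(w,A(w))$. It is invertible near $w^0$, by the linear independence just proved. The right-hand side is locally Lipschitz. So each $\dot\ell_j$ agrees almost everywhere near $w^0$ with a Lipschitz function. As $w^0$ is arbitrary, $A$ is $C^1$ on $\So$.

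By Lemma~\ref{le:known}c) and dominated convergence, the first covariance on the right of \eqref{eq:system} is then $C^1$. So are the matrix and the last term. Hence each $\dot\ell_j$ is $C^1$.

c) Take $\kappa=0$ and $w=(t,1-t)$, and put $f_t=t^{-1/2}f_{1,w}$. By \eqref{eq:chain} and \eqref{eq:lin}, for either limit process, $t^{1/2}$ times the first partial derivative equals $4\GG(f_t+a_t)$ plus a bounded process. Here $a_t$ lies in the closed subspace of $L^2(P)$ formed by the sums of a function of $U_1$ and a function of $U_2$.

Let $f_t^\perp$ be the component of $f_t$ orthogonal to that subspace. As $t\to0$, the functions $f_t$ are bounded in $L^2(P)$ and tend to zero in $L^1(P)$. So $f_t^\perp\to0$ weakly. On the other hand, $0\le\mathbb E(f_t\mid U_2)\le t^{1/2}$, so that
\[
P(f_t^\perp)^2=\mathbb E\operatorname{Var}(f_t\mid U_1)-\operatorname{Var}\mathbb E(f_t\mid U_2)\to\int_0^\infty\psi(x)^2e^{-x}(1-e^{-x})\dd x>0.
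\]
Hence $\{f_t+a_t\}$ is not totally bounded for the standard deviation semimetric. By Sudakov's inequality and the Gaussian zero--one law, the continuous process $\GG(f_t+a_t)$ is almost surely unbounded.
\end{proof}

We turn to the projection. Comparison with a pointwise maximum, as in part a) below, is a familiar device in variational problems with convexity constraints (Carlier and Lachand-Robert, 2001).

Let $B=\Pi_{\cA}f$, $w^0\in\So$ and $0<\delta\le B(w^0)-A_*(w^0)$. Let $B_\delta$ be the largest convex minorant of $B$ with $B_\delta(w^0)=B(w^0)-\delta$, that is,
\[
B_\delta(w)=\min\bigl\{(1-t)\{B(w^0)-\delta\}+tB(y):\ w=(1-t)w^0+ty,\ y\in\cS,\ 0\le t\le1\bigr\}.
\]
It is lower semicontinuous, and hence continuous on the polytope $\cS$ (Rockafellar, 1970, Theorem~10.2). Since $\max(A_*,B-\delta)\le B_\delta\le B$, it lies in $\cA$.

\begin{lem}\label{le:cone}
Let $f$ be bounded and measurable, and let $G\le\min(f,1)$ be continuous and convex on $\cS$.
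\begin{itemize}
\item[a)] $G\le B$ on $\cS$.
\item[b)] If $f-G\le\eta$ on $\{B_\delta<B\}$, then $B(w^0)-G(w^0)\le\delta+(d+1)\eta/2$.
\end{itemize}
\end{lem}

\begin{proof}
a) The function $\max(B,G)$ lies in $\cA$, and it is strictly closer to $f$ than $B$ wherever $G>B$. So the relatively open set $\{G>B\}$ is null, and therefore empty.

b) Put $\phi=B-B_\delta$ and $D=B(w^0)-\delta-G(w^0)$. We may assume that $D>0$. On a ray from $w^0$, let $y\in\cS$ minimise the slope $\{B(y)-B_\delta(w^0)\}/|y-w^0|$. Then $B_\delta$ is affine on $[w^0,y]$, and $B_\delta=B$ at $y$ and beyond. Parametrise the segment by $w=(1-t)w^0+ty$. The function $B_\delta-G$ is concave on it, equal to $D$ at $t=0$, and non-negative at $t=1$ by a). Hence
\[
B-G\ge B_\delta-G\ge(1-t)D.
\]
Also, $\phi$ is convex in $t$ and vanishes at $t=1$, so $\phi/(1-t)$ is non-increasing. Chebyshev's integral inequality for the Beta$(d-1,2)$ law, under which $1-t$ has mean $2/(d+1)$, gives
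\[
\int_0^1(1-t)\,\phi\,t^{d-2}\dd t\ge\frac2{d+1}\int_0^1\phi\,t^{d-2}\dd t.
\]
Integrating over the rays in polar coordinates, we obtain $\int(B-G)\phi\ge2D(d+1)^{-1}\int\phi$.

Since $B-\phi\in\cA$, the variational inequality for the projection gives $\int(B-f)\phi\le0$. So $\int(B-G)\phi\le\int(f-G)\phi\le\eta\int\phi$. As $\int\phi>0$, we conclude that $D\le(d+1)\eta/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:stable}]
Let $B'\in\cA$, $\eps=\|f-B'\|_\infty$ and $G=B'-\eps$. Lemma~\ref{le:cone}a) gives $\Pi_{\cA}f\ge B'-\eps$. Suppose that $\Pi_{\cA}f(w^0)>B'(w^0)$ at some $w^0\in\So$. Then all small $\delta$ are admissible. Lemma~\ref{le:cone}b) with $\eta=2\eps$ and $\delta\to0$ gives $\Pi_{\cA}f(w^0)-B'(w^0)\le d\eps$. The bound extends to $\cS$ by continuity.
\end{proof}

\begin{lem}\label{le:tangent}
Let $z$ be continuous on $\cS$, zero on $\{A=A_*\}$, and convex on every segment on which $A$ is affine. Then $\dist_\infty(A+sz,\cA)=o(s)$ as $s\downarrow0$.
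\end{lem}

\begin{proof}
Let $f=A+sz$ and $\eps>0$. On $\cS^2\times[0,1]$, put
\[
\Gamma_f(x,y,t)=(1-t)f(x)+tf(y)-f((1-t)x+ty).
\]
On the compact set $\{\Gamma_z\le-\eps\}$, the function $\Gamma_A$ is positive, hence bounded away from zero. So $\Gamma_f\ge-s\eps$ everywhere for small $s$. As in Hyers and Ulam (1952), Carath\'eodory's theorem and induction show that the greatest convex minorant $\check f$ of $f$ satisfies $f-ds\eps\le\check f\le f$.

A similar compactness argument gives $f\ge A_*-s\eps$ for small $s$. The function $\max(\check f,A_*)$ is continuous and convex, and equals one at the vertices. So it lies in $\cA$, within distance $ds\eps$ of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:proj}]
Write $\hZ_n=\sqrt n(\hA-A)$. Part a) follows from Proposition~\ref{pr:stable} and Lemma~\ref{le:known}a).

b) Suppose that $A(w)=w_i$. Then $C(x^w)=x^{w_i}$, so $\DD(x^w)=\DD_i(x^{w_i})$ almost surely. Also, $\ell(z)-z_i$ is minimal at $w$, so $\dot C_j(x^w)=\one\{j=i\}$ whenever $w_j>0$. Thus $\hZ(w)=0$. By Condition~\ref{c:strict}, Lemma~\ref{le:tangent} applies to almost every path of $\hZ$.

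The maps $z\mapsto\dist_\infty(A+sz,\cA)/s$ are $1$-Lipschitz, and $\hZ_n\leadsto\hZ$ in $\ell^\infty(\cS)$ by Marcon et al.\ (2017, Theorem~2.4). The extended continuous mapping theorem gives $\dist_\infty(\hA,\cA)=o_p(s)$. By Proposition~\ref{pr:stable}, $\|\tA_n-\hA\|_\infty\le(d+1)\dist_\infty(\hA,\cA)$.

c) Identify $\cS$ with $[0,1]$ and put $V_n=\sqrt n(\tA_n-A)$. Let $\cT$ be the tangent cone of $\cA$ at $A$. Then $V_n\leadsto V=\Pi_{\cT}\hZ$ in $L^2$ (Fils-Villetard et al., 2008, Theorem~1). This also follows from the proof of Theorem~\ref{th:sieve} with $\cK_k=\cA$.

Let $A\equiv1$. For $\eps>0$ there is an $L$ such that, for large $n$, $\hZ_n(w)\ge-\eps-Lw$ for all $w$ with probability at least $1-\eps$. On that event, Lemma~\ref{le:cone}a) gives $-\eps-Lw\le V_n(w)\le0$. The same holds at the other endpoint. Bounded convex functions are equicontinuous in the interior, so $V_n$ is tight in $C[0,1]$, and converges there. Together with b), this proves sufficiency.

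For necessity, suppose that $A\not\equiv1$ and that Condition~\ref{c:strict} fails. Then $A$ is affine on a maximal interval $[a,b]\ne[0,1]$, with $A>A_*$ on $(a,b)$. By symmetry, assume that $b<1$. We have $A(b)>A_*(b)$, since otherwise differentiability at $b$ would force $A=A_*$ on $[a,b]$. Suppose that $V_n$ converges in $\ell^\infty$. Then $V$ almost surely has a continuous version vanishing at $0$ and $1$. It is convex on $[a,b]$, and $\int(\hZ-V)z\le0$ for all $z\in\cT$.

The measure $A''$ has no atoms and charges every interval $(b,b+\delta)$. So there are hat functions supported arbitrarily close to $b$ with all three knots in the support of $A''$. By Lemma~\ref{le:tangent}, they and their negatives lie in $\cT$. Hence $V(b)=\hZ(b)$. In the same way $V(a)=\hZ(a)$; if $a=0$, both sides vanish. Thus $V\le\bar Z$ on $[a,b]$, where $\bar Z$ is the chord of $\hZ$ over $[a,b]$.

Lemma~\ref{le:tangent} also applies to the hat function with knots $a,b,b+\delta$. Letting $\delta\to0$ shows that $(w-a)\one_{[a,b]}\in\cT$. Consequently,
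\[
\xi=\int_a^b(w-a)(\hZ-\bar Z)(w)\dd w\le0\qquad\text{almost surely}.
\]
As $\xi$ is centred Gaussian, it must vanish.

On $\Omega=\{(x^w,x^{1-w}):0<x<1,\ a<w<b\}$ we have $C(u)=u_1^{p_1}u_2^{p_2}$, where $p_1,p_2>0$ because $A>A_*$ on $(a,b)$. So $C$ has a smooth positive density $\ddot C_{12}$ on $\Omega$. Take a non-zero $\zeta\in C_c^\infty(\Omega)$ with $\zeta\ge0$, and put $g=\ddot\zeta_{12}/\ddot C_{12}$. Then $\Cov(\DD(u),\GG g)=\zeta(u)$, and so
\[
\Cov(\hZ(w),\GG g)=-\{1+A(w)\}^2\int_0^1\zeta(x^w,x^{1-w})\dd x.
\]
This is zero at $a$ and $b$, non-positive in between, and not identically zero. Hence $\Cov(\xi,\GG g)<0$, a contradiction.

d) Choose compact convex sets $\cS_0\subset\cS_1\subset\cS_2\subset\cS_3\subset\So$, each in the interior of the next. Choose $\mu>0$ such that the Hessian of $A$ is at least $2\mu I$ on $\cS_3$. Fix $\eps>0$. By Proposition~\ref{pr:sharp}a), there is a finite set of polynomials $h$ with the following property. For large $n$, with probability at least $1-\eps$, the norm $\|\hZ_n\|_\infty$ is bounded by a constant and $\hZ_n-h$ is $\eps$-Lipschitz on $\cS_3$ for one of them. We work on this event.

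Put $g=A+sh$ and $\eta=(s\eps)^2/(2\mu)$. For $x\in\cS_2$, let
\[
L_x(y)=\hA(x)+\nabla g(x)\cdot(y-x)-\eta.
\]
For $y\in\cS_3$ and large $n$,
\[
\hA(y)-L_x(y)\ge\tfrac\mu2|y-x|^2-s\eps|y-x|+\eta\ge0.
\]
Outside $\cS_3$, the function $A$ exceeds its tangent plane at $x$ by at least a positive constant, uniformly in $x\in\cS_2$. That plane differs from $L_x$ by $O(s)$. So, for large $n$, we have $L_x\le\hA$ outside $\cS_3$ too, and $L_x\le1$ at the vertices.

Therefore $G=\sup_{x\in\cS_2}L_x$ satisfies $G\le\min(\hA,1)$ on $\cS$ and $\hA-G\le\eta$ on $\cS_2$. By Lemma~\ref{le:cone}a), $\tA_n\ge\hA-\eta$ on $\cS_2$.

Next let $w^0\in\cS_1$ and $B=\tA_n$. We have $A>A_*$ on $\So$, because $A(w)=w_i$ would make $A$ affine on $[w,e_i]$. Also, $\|B-A\|_\infty=O(s)$ by Proposition~\ref{pr:stable}. So small values of $\delta$ are admissible. The set $\{B_\delta<B\}$ is covered by segments from $w^0$ on which $B_\delta$ is affine. Since $\|B_\delta-A\|_\infty=O(\delta+s)$ and $A$ is strongly convex on $\cS_3$, these segments have length $O(\sqrt{\delta+s})$. They therefore lie in $\cS_2$, and Lemma~\ref{le:cone}b) applies. Letting $\delta\to0$, we obtain $|\tA_n-\hA|\le d\eta$ on $\cS_1$.

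Finally, let $x\in\cS_0$ be a point of differentiability of $\tA_n$, let $e$ be a unit vector and let $t=s\eps$. By convexity,
\[
t\,\nabla\tA_n(x)\cdot e\le\hA(x+te)-\hA(x)+2d\eta\le t\,\nabla g(x)\cdot e+Kt^2,
\]
with $K$ independent of $\eps$. Thus $|\nabla\tA_n-\nabla g|\le Ks\eps$, while $|\nabla\hA-\nabla g|\le s\eps$ almost everywhere. As $\eps$ is arbitrary, d) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:approx}]
The integral in \eqref{eq:C} extends $A$ to a convex function on $\RR^{d-1}$ whose slopes in the directions $e_i-e_j$ lie in $[-1,1]$.

We use the following normalisation. Let $Q$ be a polynomial that is convex on $\cS$. Suppose that, for all $i\ne j$, we have $|Q(e_j)-1|\le\eps$ and the slope of $Q$ at $e_j$ in direction $e_i-e_j$ is at least $-1-\eps$. Let $L$ be the affine function that agrees with $Q$ at the vertices, and put
\[
Q^*=1+(Q-L)/(1+3\eps).
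\]
Then $Q^*$ is convex, equals one at the vertices, and has slopes at least $-1$ there. So $Q^*\in\cA$. Moreover, $Q^*-Q=1-L-3\eps(Q^*-1)$, so $\|Q^*-Q\|_\infty\le4\eps$.

a) Without the constraint (C2), the rate $1/k$ for convex approximation is due to Shvedov (1981). Let $\omega$ be a Schwartz probability density on $\RR^{d-1}$ whose Fourier transform is supported in the unit ball. Put $A^h(w)=\int A(w+hx)\omega(x)\dd x$ with $h=6/k$. This function is convex, obeys the same slope bounds as $A$, and is within $Kh$ of $A$.

By Bernstein's inequality for band-limited functions, its directional derivatives of order $l\ge1$ along unit vectors are bounded by $Kh^{1-l}$. So its Taylor polynomial of degree $k$ at the origin approximates it on $\cS$, together with two derivatives, to within $K(k/6)^k/(k-1)!=O(2^{-k})$. Adding $K2^{-k}\sum_{i<d}w_i^2$ makes this polynomial convex on $\cS$. Normalising gives a member of $\cP_k$ within $O(1/k)$ of $A$.

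Now let $B\in\cA$ and $\eta>0$. Choose a finite maximum $B_1$ of affine functions with $B-2\eta\le B_1\le B-\eta$ on $\cS$. Then $\max(B_1,A_*)$ is convex and Lipschitz on $\RR^{d-1}$, is within $2\eta$ of $B$ on $\cS$, and equals $w_j$ near $e_j$. The preceding construction applies to it, with $\eps\to0$ in the normalisation as $k\to\infty$. Hence $B\in\cP_\infty$.

b) The Hessian of $\sum_\alpha\beta_\alpha b_\alpha(\cdot\,;k)$ has entries $k(k-1)\sum_\alpha\Delta_i\Delta_j\beta_\alpha\,b_\alpha(\cdot\,;k-2)$. So every member of $\cA_k$ satisfies \eqref{eq:dd}, and these distributional inequalities pass to $L^2$ limits.

Conversely, assume \eqref{eq:dd}. Let $\omega$ now be a smooth probability density with compact support in $\So$, and put $A^h(w)=\int A((1-h)w+hx)\omega(x)\dd x$. On $\cS$, this function has a diagonally dominant Hessian and third derivatives of order $h^{-2}$. It obeys the slope bounds of $A$ and is within $Kh$ of $A$. Let
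\[
f=A^h+\frac{K_1}{kh^2}\sum_{i<d}w_i^2.
\]
The quantity $k^2\Delta_i\Delta_jf(\alpha/k)$ is an average of $\partial_{ij}f$ over points of $\cS$ within $2/k$ of $\alpha/k$. So the coefficients $f(\alpha/k)$ satisfy R1) if $K_1$ is large enough.

Take $h=k^{-1/3}$ and $Q=B_kf$. For Lipschitz $f$, the variance of the multinomial law gives $\|B_kf-f\|_\infty=O(k^{-1/2})$. The slopes of $Q$ at the vertices are difference quotients of $f$. So the normalisation applies with $\eps=O(k^{-1/3})$. It yields a polynomial $Q^*$ that satisfies R1)--R3) and is within $O(k^{-1/3})$ of $A$.

By R1), the coefficients of $Q^*$ are convex along all lattice lines parallel to an edge of $\cS$, and are therefore at most one. They are positive for large $k$, being uniformly close to $A(\alpha/k)\ge1/d$. Thus $Q^*\in\cA_k$.

c) By Jensen's inequality and the Lipschitz property, $0\le B_kA-A\le Kk^{-1/2}$. All $b_\alpha(\cdot\,;k)$ have the same integral, so the mean of $B_kA$ over $\cS$ is the average of the values $A(\alpha/k)$. This average is within $K/k$ of the mean of $A$. Indeed, the cubes $\alpha/k+[0,1/k)^{d-1}$ cover $\cS$, and all but a fraction $O(1/k)$ of them lie inside it. Hence
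\[
\|B_kA-A\|_2^2\le\|B_kA-A\|_\infty\int_{\cS}(B_kA-A)\le Kk^{-3/2},
\]
with $K$ depending only on $d$.

Under Condition~\ref{c:two}, homogeneity shows that $\ell$ is $C^2$ on $(0,\infty)^d$, with $\sum_jz_j\ddot\ell_{ij}=0$. Therefore
\[
\sum_{i,j}\ddot\ell_{ij}x_ix_j=-\sum_{i<j}\ddot\ell_{ij}\,z_iz_j\Bigl(\frac{x_i}{z_i}-\frac{x_j}{z_j}\Bigr)^2\le K\sum_i\frac{x_i^2}{z_i}.
\]
So $K\Theta-A$ is convex on $\cS$, where $\Theta(w)=\sum_{i=1}^dw_i\log w_i$. By Jensen's inequality, $B_kA-A\le K(B_k\Theta-\Theta)$. The inequality
\[
x\log x\le w\log w+(1+\log w)(x-w)+(x-w)^2/w
\]
and the binomial variance give $B_k\Theta-\Theta\le(d-1)/k$.

d) Let $A'$ jump by $J>0$ at $w^0\in(0,1)$, and let $B\in\cA_k$. By R1)--R3), the second differences of the coefficients of $B$ are non-negative, with sum at most $2/k$. Near $w^0$ we have $\max_\alpha b_\alpha(w;k-2)\le Kk^{-1/2}$. Hence $B''\le K\sqrt k$ near $w^0$.

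For $|w-w^0|\le h/2$, the central second difference with step $h$ is at least $Jh/2$ for $A$ and at most $K\sqrt kh^2$ for $B$. Take $h=J/(4K\sqrt k)$. Then the second difference of $A-B$ is at least $Jh/4$ on an interval of length $h$. Therefore $4\|A-B\|_2\ge Jh^{3/2}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sieve}]
We use a standard fact on convergence of convex sets (Mosco, 1969). Let $\mathcal C_n\subset\mathcal C$ be closed convex sets in a Hilbert space, with $\dist(x,\mathcal C_n)\to0$ for every $x\in\mathcal C$. Then, for every $f$,
\[
\|\Pi_{\mathcal C_n}f-\Pi_{\mathcal C}f\|^2\le\|f-\Pi_{\mathcal C_n}f\|^2-\|f-\Pi_{\mathcal C}f\|^2\to0.
\]
As projections are $1$-Lipschitz, $f_n\to f$ implies $\Pi_{\mathcal C_n}f_n\to\Pi_{\mathcal C}f$. Part a) follows with $\mathcal C_n=\cK_{k_n}$, using Lemma~\ref{le:known}a) and Proposition~\ref{pr:approx}.

For b), take $\mathcal C_n=\sqrt n(\cK_{k_n}-A)\subset\cT$, so that
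\[
\sqrt n(\tA_{n,k_n}-A)=\Pi_{\mathcal C_n}\{\sqrt n(\hA-A)\}.
\]
Suppose that there are $A^{(n)}\in\cK_{k_n}$ with $\|A^{(n)}-A\|_2=o(s)$. Let $t\ge0$ and $B\in\bigcup_k\cK_k$. For large $n$, the function $(1-ts)A^{(n)}+tsB$ lies in $\cK_{k_n}$, and the corresponding element of $\mathcal C_n$ tends to $t(B-A)$. Such limits are dense in $\cT$. So \eqref{eq:sieve} follows from the fact above, Lemma~\ref{le:known}b) and the extended continuous mapping theorem.

Conversely, assume \eqref{eq:sieve} and let $\eps>0$. A centred Gaussian law on $L^2$ charges every ball around zero, and $\|\Pi_{\cT}\hZ\|_2\le\|\hZ\|_2$. By the portmanteau theorem, $\sqrt n\|\tA_{n,k_n}-A\|_2<\eps$ with positive probability for all large $n$. Hence $\sqrt n\dist_2(A,\cK_{k_n})<\eps$ for all large $n$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
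\item Berghaus, B., A. B\"ucher and S. Volgushev (2017). Weak convergence of the empirical copula process with respect to weighted metrics. \emph{Bernoulli} 23, 743--772.
\item Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\item Boulin, A., E. Di Bernardino, T. Lalo\"e and G. Toulemonde (2022). Non-parametric estimator of a multivariate madogram for missing-data and extreme value framework. \emph{J. Multivariate Anal.} 192, 105059.
\item B\"ucher, A., Y. Choi, K. Effertz and S. Volgushev (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.
\item B\"ucher, A., J. Segers and S. Volgushev (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. \emph{Ann. Statist.} 42, 1598--1634.
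\item Carlier, G. and T. Lachand-Robert (2001). Regularity of solutions for some variational problems subject to a convexity constraint. \emph{Comm. Pure Appl. Math.} 54, 583--594.
\item Cl\'emen\c con, S., H. Jalalzai, S. Lhaut, A. Sabourin and J. Segers (2023). Concentration bounds for the empirical angular measure with statistical learning applications. \emph{Bernoulli} 29, 2797--2827.
\item D\"umbgen, L., K. Rufibach and J. A. Wellner (2007). Marshall's lemma for convex density estimation. \emph{IMS Lecture Notes Monogr. Ser.} 55, 101--107.
\item Einmahl, J. H. J., L. de Haan and V. I. Piterbarg (2001). Nonparametric estimation of the spectral measure of an extreme value distribution. \emph{Ann. Statist.} 29, 1401--1423.
\item Fils-Villetard, A., A. Guillou and J. Segers (2008). Projection estimators of Pickands dependence functions. \emph{Canad. J. Statist.} 36, 369--382.
\item Genest, C. and J. Segers (2009). Rank-based inference for bivariate extreme-value copulas. \emph{Ann. Statist.} 37, 2990--3022.
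\item Gudendorf, G. and J. Segers (2012). Nonparametric estimation of multivariate extreme-value copulas. \emph{J. Statist. Plann. Inference} 142, 3073--3085. Cited from arXiv:1107.2410.
\item Hyers, D. H. and S. M. Ulam (1952). Approximately convex functions. \emph{Proc. Amer. Math. Soc.} 3, 821--828.
\item Kiefer, J. and J. Wolfowitz (1976). Asymptotically minimax estimation of concave and convex distribution functions. \emph{Z. Wahrsch. Verw. Gebiete} 34, 73--85.
\item Marcon, G., S. A. Padoan, P. Naveau, P. Muliere and J. Segers (2017). Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials. \emph{J. Statist. Plann. Inference} 183, 1--17. Cited from arXiv:1405.5228.
\item Mosco, U. (1969). Convergence of convex sets and of solutions of variational inequalities. \emph{Adv. Math.} 3, 510--585.
\item Naveau, P., A. Guillou, D. Cooley and J. Diebolt (2009). Modelling pairwise dependence of maxima in space. \emph{Biometrika} 96, 1--17.
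\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.
\item Shorack, G. R. and J. A. Wellner (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.
\item Shvedov, A. S. (1981). Coconvex approximation of functions of several variables by polynomials. \emph{Mat. Sb.} 115, 577--589.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}}

\end{document}
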